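# Dynamic programming for ergodic control with partial observations: a short proof under geometric drift and a counterexample without it

Claude

*Autonomous unpublished manuscript*

## Abstract

Borkar (2003) stated a dynamic programming principle for ergodic control of a partially observed Markov process on $\mathbb R^d$, assuming a bounded, continuous, positive transition density and a Liapunov condition. We show by an example that it is false at that generality. When the Liapunov condition is geometric, we prove all its conclusions, with one equation in place of two inequalities. The proof rests on three short estimates and uses neither coupling nor a split chain. The same estimates give the martingale principle for nondegenerate diffusions, again under geometric drift.

## 1. Introduction

Theorem 3.1 of Borkar (2003) extends the average cost dynamic programming principle for partially observed finite chains (Borkar, 2000) to a Euclidean state space, under the Liapunov condition (L) recalled below. Its proof couples two copies of the process at a pseudo-atom. Borkar and Budhiraja (2004) continued this approach to derive a single equation, adding a second Liapunov function and a moment condition. Borkar (2007) later reported and corrected a gap in the finite state paper. For compact state spaces, Demirci et al. (2024) give another proof under a contraction hypothesis on the filter.

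We do not prove the 2003 theorem at its stated strength, because it is false (Theorem 4.1 below). The faulty step is in its Lemma 3.4, which assigns equal expected costs to the two copies after they meet, although their common control goes on reacting to the observations of only one of them. We obtain every conclusion of the theorem after strengthening (L) to the geometric drift condition (G). Under (L) alone we show that the optimal cost is still the vanishing discount limit. We do not settle conditions between (L) and (G), such as that of Borkar and Budhiraja.

Our proof uses concavity of the value function, as Platzman (1980), Hsu et al. (2006) and Hsu (2026) do for finite chains. It works with unnormalized laws (cf. Borkar, 1991), the residual kernel of Nummelin (1978), and a weight of the kind used by Hairer and Mattingly (2011). The step that handles a noncompact space is the square root estimate of Lemma 3.2. Hairer et al. (2011) combine a square root with the Cauchy–Schwarz inequality in a similar way for uncontrolled processes.

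Section 2 describes the model. Section 3 contains the proof, Section 4 the counterexample, and Section 5 the extension to diffusions.

## 2. The discrete problem

Let $S=\mathbb R^d$ with Lebesgue measure $\lambda$, let $W$ be a Polish space with a probability measure $\eta$, and let $U$ be a compact metric space. The state $X_n$, observation $Y_n$ and control $Z_n$ take values in $S$, $W$ and $U$. Given the past, $(X_{n+1},Y_{n+1})$ has law
$$\varphi(X_n,Z_n,z,y)\,\lambda(dz)\,\eta(dy),$$
where $\varphi$ is bounded, continuous and strictly positive. Controls are wide sense admissible (Borkar, 2003, Section 2), so they may use the observations to date and extraneous randomness. The cost to be minimized is
$$\limsup_{n\to\infty}\frac1n\sum_{m<n}E\,k(X_m,Z_m),\tag{1}$$
with $k$ bounded and continuous. Except in Section 4, we normalize $0\le k\le1$.

Write $\mu(F)=\int F\,d\mu$ and $\bar k(\mu,u)=\mu(k(\cdot,u))$, and let $|\mu|$ be the total variation norm. The unnormalized filter is the linear map
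$$T_{u,y}\mu(dz)=\Big(\int\varphi(x,u,z,y)\,\mu(dx)\Big)\lambda(dz).$$
Thus $\int T_{u,y}\mu\,\eta(dy)=\mu P_u$, where $P_u$ is the transition kernel of the state. We often drop the subscripts of $T$.

Let $\pi_n$ be the conditional law of $X_n$ given $\mathcal Y_n=\sigma(Y_m,Z_m,\,m\le n)$. Then $Ek(X_n,Z_n)=E\bar k(\pi_n,Z_n)$. Functions of probability measures are extended to finite measures by $F(t\pi)=tF(\pi)$, $t\geq0$. Bayes' rule then reads
$$E[F(\pi_{n+1})\mid\mathcal Y_n]=\int F(T_{Z_n,y}\pi_n)\,\eta(dy).\tag{2}$$

Let $\mathcal V\ge1$ be continuous and tend to infinity at infinity. Initial laws are taken in $\mathcal P_0$, the set of probability measures with $\pi(\mathcal V)<\infty$. We consider two stability conditions.

**(L)** There are a continuous $h\ge1$ tending to infinity, a closed ball $B_0$ and $C>0$ such that $P_u\mathcal V\le\mathcal V-h+C1_{B_0}$ for all $u$. Also, $E\mathcal V(X_n)/n\to0$ under every control.

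**(G)** There are $\theta\in(0,1)$ and $C>0$ such that $P_u\mathcal V\le\theta\mathcal V+C$ for all $u$.

Condition (L) is (8) and (†) of Borkar (2003). Condition (G) is the case where $h$ is at least a positive multiple of $\mathcal V$. Put
$$\mathcal A_uF(\pi)=\bar k(\pi,u)+\int F(T_{u,y}\pi)\,\eta(dy).$$
Borkar's theorem asserts under (L) that, with $\gamma$ the optimal cost, there are $\hat V,\tilde V:\mathcal P_0\to\mathbb R$ satisfying
$$\hat V+\gamma\le\min_u\mathcal A_u\hat V,\qquad \tilde V+\gamma\ge\min_u\mathcal A_u\tilde V.\tag{3}$$
It further asserts that minimizers in the second inequality are optimal, with averages converging to $\gamma$. Conversely, a stationary optimal solution is to give equality in the first inequality and attain its minimum, almost surely.

We need a lower and an upper bound on the kernel.

**Lemma 2.1.** *Assume (L) or (G), and let $B\subset S$ be compact and nonempty. There are $\nu\in\mathcal P_0$ and a function $\beta\ge0$ on $W$, with $\delta=\int\beta\,d\eta>0$, such that:*

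*(a) $T^\circ_{u,y}\mu:=T_{u,y}\mu-\beta(y)\mu(B)\nu\ge0$ for all $\mu\ge0$.*

*(b) Given $\varepsilon>0$ and a tight family of probability measures $\pi$, there are $K<\infty$ and measures $0\le T'_{u,y}\pi\le T_{u,y}\pi$ with*
$$T'_{u,y}\pi\le K\nu,\qquad\int|T_{u,y}\pi-T'_{u,y}\pi|\,\eta(dy)\le\varepsilon .$$
*For fixed $\pi$, the measures $T'_{u,y}\pi$ form a relatively compact set in total variation.*

**Proof.** Take a compact $W_0$ with $\eta(W_0)>0$. The minimum $\psi(z)$ of $\varphi(x,u,z,y)$ over $(x,u,y)\in B\times U\times W_0$ is continuous, positive and integrable. Put $\nu=\psi\lambda/\lambda(\psi)$ and $\beta=\lambda(\psi)1_{W_0}$. This gives (a). Since $\delta\nu\le P_u(x,\cdot)$ for $x\in B$, we have $\nu\in\mathcal P_0$.

For (b), the laws $\pi P_u$ are tight because $P_u\mathcal V\le\mathcal V+C$. Choose a ball $A$ with $\pi P_u(A^c)\le\varepsilon/2$ for all of them, and a compact $W_1$ with $(\sup\varphi)\lambda(A)\eta(W_1^c)\le\varepsilon/2$. Set $T'_{u,y}\pi=1_{W_1}(y)1_AT_{u,y}\pi$. Its density is at most $(\sup\varphi)1_A$, while $\psi$ is bounded away from zero on $A$. It depends continuously on $(u,y)\in U\times W_1$, which gives compactness. □

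## 3. The vanishing discount limit

For $\alpha\in(0,1)$, the discounted value function solves
$$V_\alpha(\mu)=\min_u\Big[\bar k(\mu,u)+\alpha\int V_\alpha(T\mu)\,d\eta\Big]\tag{4}$$
and is obtained by iterating the right side from $0$. Each iterate, and hence $V_\alpha$, is nonnegative, homogeneous, Lipschitz in total variation with constant $1/(1-\alpha)$, and superadditive:
$$V_\alpha(\mu+\mu')\ge V_\alpha(\mu)+V_\alpha(\mu').$$
By Scheffé's lemma and the Lipschitz property, the bracket in (4) is jointly continuous in $u$ and in $\mu$ (for weak convergence).

Assume (G) until Theorem 3.2. With $\ell=\sqrt{\mathcal V/C}$ and $c=1-\sqrt\theta$, Jensen's inequality gives $P_u\ell\le(1-c)\ell+1$. In particular $B=\{c\ell\le6\}$ is nonempty. Apply Lemma 2.1 to this $B$, and set
$$M=\max(6/c,\,6/\delta),\qquad w=\ell+M,\qquad\|\mu\|=|w\mu|.$$
Measures below are nonnegative with $\|\mu\|<\infty$. Note that $|\mu|\le\|\mu\|/M$.

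Call $\mu$ *good* if $c\mu(\ell)\le3|\mu|$. For every $u$,
$$\int\|T\mu\|\,d\eta\le\|\mu\|+|\mu|-c\mu(\ell)\le(1+1/M)\|\mu\|,\tag{5}$$
$$\int\|T\mu\|\,d\eta\le(1-1/M)\|\mu\|\quad\text{if $\mu$ is not good},\tag{6}$$
$$\int\|T\mu\|\,d\eta\le2M|\mu|\quad\text{and}\quad\mu(B)\ge|\mu|/2\quad\text{if $\mu$ is good},\tag{7}$$
$$\int\|T^\circ\mu\|\,d\eta\le(1-1/M)\|\mu\|\le\|\mu\|-|\mu|.\tag{8}$$
Here (5) is the drift inequality. It gives (6) because then $\|\mu\|\le Mc\mu(\ell)/2$. It gives (7) because then $\|\mu\|\le3M|\mu|/2$; the bound on $\mu(B)$ is Markov's inequality. For (8), passing from $T$ to $T^\circ$ subtracts at least $\delta M\mu(B)$, and $c\ell+\delta M1_B\ge\max(c\ell,6)\ge3w/M$.

Let $\gamma_\alpha=(1-\alpha)V_\alpha(\nu)\in[0,1]$ and $g(\mu)=g_\alpha(\mu)=V_\alpha(\mu)-V_\alpha(\nu)|\mu|$. Then $g$ is homogeneous and superadditive, $g(\nu)=0$, and
$$g(\mu)=\min_u\Big[\bar k(\mu,u)-\gamma_\alpha|\mu|+\alpha\int g(T\mu)\,d\eta\Big].\tag{9}$$
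Moreover, for $0\le r\le\mu$,
$$|g(\mu)-g(\mu-r)|\le|r|/(1-\alpha).\tag{10}$$
Each of the next three proofs takes the best constant in an inequality, finite by (10), and improves it using (9).

**Lemma 3.1.** *The function $f(\mu)=g(\mu)+\|\mu\|$ is nonnegative and nondecreasing. In particular, $g(\mu)\le K\|\nu\|$ if $\mu\le K\nu$.*

**Proof.** Let $a\ge0$ be the least constant such that $g(\mu)\ge-\|\mu\|-a|\mu|$ for all $\mu$. Superadditivity and $g(\nu)=0$ give $g(T\mu)\ge g(T^\circ\mu)$. By (8) and (9),
$$g(\mu)\ge-|\mu|-(\|\mu\|-|\mu|)-\alpha a|\mu|.$$
So $a\le\alpha a$, and $a=0$. A nonnegative superadditive function is nondecreasing. □

Let $D=D_\alpha$ be the least number $\ge1$ such that $g(\mu)\le D\|\mu\|$ for all $\mu$. Put $K_1=8M/\delta$, $\kappa=\sqrt{1-M^{-2}}$ and $K_2=1/(1-\kappa)$.

**Lemma 3.2.** *For $0\le r\le\mu$,*
$$g(\mu)-g(\mu-r)\le K_1D|r|+K_2\sqrt{\|r\|\,\|\mu\|}.$$

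**Proof.** Let $H\ge0$ be the least constant that can replace $K_2$. We claim that for every $u$,
$$\int[g(T\mu)-g(T\mu-Tr)]\,d\eta\le K_1D|r|+\kappa H\sqrt{\|r\|\,\|\mu\|}.\tag{11}$$
By (9), $g(\mu)-g(\mu-r)$ then exceeds the right side of (11) by at most $|r|\le\sqrt{\|r\|\|\mu\|}$. Thus $H\le1+\kappa H$, as required.

If $\mu$ is not good, (11) follows from the definition of $H$, the Cauchy–Schwarz inequality, (5) for $r$ and (6) for $\mu$.

If $\mu\neq0$ is good, insert the intermediate measure
$$\xi=T\mu-T^\circ r=T(\mu-r)+\beta\,r(B)\nu .$$
The same argument, now with (8) for $r$ and (5) for $\mu$, gives
$$\int[g(T\mu)-g(\xi)]\,d\eta\le K_1D\big(|r|-\delta r(B)\big)+\kappa H\sqrt{\|r\|\,\|\mu\|}.\tag{12}$$
Lemma 2.1(a) for $\mu-r$ shows that $\xi\ge\beta\mu(B)\nu$. Hence $T(\mu-r)\ge(1-s)\xi$, where $s=r(B)/\mu(B)$. By Lemma 3.1,
$$g(\xi)-g(T(\mu-r))\le f(\xi)-f(T(\mu-r))\le sf(\xi)\le2Ds\|T\mu\|.$$
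By (7), the integral of the last term is at most $8MD\,r(B)=K_1D\delta r(B)$. Adding this to (12) proves (11). □

**Lemma 3.3.** *There is $K_4$, independent of $\alpha$, such that*
$$|g(\mu)-g(\mu')|\le K_4\sqrt{\|\mu-\mu'\|\,(\|\mu\|+\|\mu'\|)}.\tag{13}$$

**Proof.** We first bound $D$. The good probability measures $\pi$ are tight. Apply Lemma 2.1(b) to them with $\varepsilon=1/K_1$. Lemmas 3.1 and 3.2 give
$$g(T\pi)\le K\|\nu\|+K_1D|T\pi-T'\pi|+K_2\|T\pi\|.$$
By (7) and (9), $g(\pi)\le K_3+D$, where $K_3=1+K\|\nu\|+2MK_2$. So $g(\mu)\le(K_3+D)\|\mu\|/M$ for good $\mu$. For other $\mu$, (6) and (9) give $g(\mu)\le|\mu|+(1-1/M)D\|\mu\|$. Together these yield $D\le K_3/M+(1-1/M)D$, that is, $D\le K_3$.

For $0\le r\le\mu$ we now have
$$-\|r\|\le g(r)\le g(\mu)-g(\mu-r)\le(K_1K_3+K_2)\sqrt{\|r\|\,\|\mu\|}.$$
Comparing both $\mu$ and $\mu'$ with $\mu\wedge\mu'$ gives (13). □

**Theorem 3.1.** *Assume (G). There are $\gamma\in\mathbb R$ and a Borel function $V:\mathcal P_0\to\mathbb R$, with $|V(\pi)|\le\mathrm{const}\cdot\pi(\sqrt{\mathcal V})$, such that*
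$$V+\gamma=\min_u\mathcal A_uV.\tag{14}$$
*Thus (3) holds with $\hat V=\tilde V=V$. Moreover:*

*(i) For every initial law in $\mathcal P_0$ and every control, the lower limit of the averages in (1) is at least $\gamma$.*

*(ii) Measurable minimizers $v$ in (14) exist. For each of them and every initial law in $\mathcal P_0$, the control $Z_n=v(\pi_n)$ is optimal and its averages converge to $\gamma$.*

*(iii) If $(\pi_n,v(\pi_n))$ is a stationary optimal solution in $\mathcal P_0$, for any measurable $v$, then $v(\pi_n)$ attains the minimum in (14) almost surely.*

**Proof.** The absolutely continuous measures are separable under $\|\cdot\|$. By (13) and a diagonal argument, there are $\alpha_n\uparrow1$ such that $\gamma_{\alpha_n}\to\gamma$ and $g_{\alpha_n}\to V$ on these measures, uniformly on compact sets. The limit satisfies (13). We claim that for each $\pi\in\mathcal P_0$,
$$\sup_u\int|g_{\alpha_n}(T\pi)-V(T\pi)|\,d\eta\to0.\tag{15}$$
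This holds with $T'\pi$ in place of $T\pi$: those measures are dominated by $K\nu$, so they are relatively compact for $\|\cdot\|$ too. Also, by Cauchy–Schwarz,
$$\int\|T\pi-T'\pi\|\,d\eta\le\big(\varepsilon\,\pi(P_uw^2)\big)^{1/2}=O(\varepsilon^{1/2}).$$
By (13), replacing $T\pi$ with $T'\pi$ therefore changes the integral in (15) by $O(\varepsilon^{1/4})$, uniformly in $n$ and $u$. This proves (15).

Hence the bracket in (9) converges uniformly in $u$ at every $\pi\in\mathcal P_0$. So $V(\pi)=\lim g_{\alpha_n}(\pi)$ exists there and solves (14). Taking $\mu'=0$ in (13) gives $|V(\pi)|\le K_4\|\pi\|$. The function
$$\Delta(\pi,u)=\mathcal A_uV(\pi)-V(\pi)-\gamma\ge0$$
is Borel in $\pi$ and continuous on the compact set $U$, so it has a Borel minimizer (Wagner, 1977).

Since $E\|\pi_n\|=Ew(X_n)$ is bounded, (2) gives
$$\frac1n\sum_{m<n}Ek(X_m,Z_m)=\gamma+\frac1n\sum_{m<n}E\Delta(\pi_m,Z_m)+O(1/n).$$
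This proves (i) and (ii). For a stationary solution, Jensen's inequality gives
$$E[\pi_0(\ell)\wedge R]=E[\pi_n(\ell)\wedge R]\le E\big[\big((1-c)^n\pi_0(\ell)+1/c\big)\wedge R\big].$$
Letting $n\to\infty$ and then $R\to\infty$ shows that $V(\pi_0)$ is integrable. Thus $E\Delta(\pi_0,Z_0)=E\bar k(\pi_0,Z_0)-\gamma$, which vanishes if the solution is optimal. This proves (iii). □

The identification of the optimal cost survives under the original hypothesis.

**Theorem 3.2.** *Assume only (L). Then $\gamma=\lim_{\alpha\uparrow1}(1-\alpha)V_\alpha(\pi)$ exists, does not depend on $\pi\in\mathcal P_0$, and is the infimum of (1) for each such initial law. The cost (1) of a stationary control minimizing in (4) tends to $\gamma$ as $\alpha\uparrow1$.*

**Proof.** Take $B=B_0$ and $w=\mathcal V+C/\delta$. Then $\int\|T^\circ\mu\|\,d\eta\le\|\mu\|-|\mu|$, which is all that the proof of Lemma 3.1 required.

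Given $\varepsilon>0$, apply Lemma 2.1(b) to the probability measures on the compact set $A=\{h\le C/\varepsilon\}$. For these, (9), (10) and Lemma 3.1 give $g\le K'+\varepsilon/(1-\alpha)$, where $K'=1+K\|\nu\|$. Restricting a general $\pi\in\mathcal P_0$ to $A$ and using (10), we get
$$-(1-\alpha)\|\pi\|\le(1-\alpha)g(\pi)\le\pi(A^c)+\varepsilon+(1-\alpha)K'.\tag{16}$$
So $(1-\alpha)g_\alpha(\pi)\to0$. The upper Abel limit of a bounded sequence is at most its upper Cesàro limit. Hence every control has cost at least $\limsup\gamma_\alpha$.

Under a minimizer in (4),
$$E\bar k(\pi_m,Z_m)=\gamma_\alpha+Eg(\pi_m)-\alpha Eg(\pi_{m+1}),$$
and $g$ is bounded on $\mathcal P_0$ for fixed $\alpha$. By (L), the time averages of $E\pi_m(A^c)$ have upper limit at most $\varepsilon$. By (16), the cost of this control is at most $\gamma_\alpha+2\varepsilon+(1-\alpha)K'$. Let $\alpha\uparrow1$ and then $\varepsilon\downarrow0$. □

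## 4. The counterexample

In the model below, a rare alarm announces a very long profitable period, and a rare hidden state produces false alarms. Once that state has its equilibrium probability, alarms are worthless. From a known starting point this takes a long time, and an arbitrarily large expected profit can be made meanwhile.

**The model.** For *labels* $i,j,l\in\{0,1,\dots\}$, set
$$m_i=(1-2^{-7})2^{-7i},\qquad\rho_l=\frac{16^{-l}m_l}{\sum_j16^{-j}m_j},\qquad R(j,l)=(1-16^{-j})1_{\{j=l\}}+16^{-j}\rho_l .$$
Then $mR=m$, and $\rho_l\le8^{-l}m_l$ for $l\ge1$.

Take a continuous partition of unity $(\chi_i)$ on $\mathbb R$ with $\chi_i(z)=1$ for $2i\le|z|\le2i+1$ and $\chi_i(z)=0$ unless $2i-1<|z|<2i+2$. Let $e_j$ be the translate to $[2j,2j+1]$ of a continuous probability density supported in $[0,1]$. Let $\psi$ be a positive multiple of $e^{-z^2}$ so small that $\int\chi_l\psi\le\rho_l$ for all $l$. The probability densities
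$$p_j=(1-16^{-j})e_j+16^{-j}\Big(\psi+\sum_l\big(\rho_l-\textstyle\int\chi_l\psi\big)e_l\Big)$$
are positive, continuous and uniformly bounded, and $\int\chi_lp_j=R(j,l)$.

Let $S=\mathbb R^2$ and $W=\{1,2,\dots\}$, with $\eta(y)$ proportional to $2^{-11y}$. Controls are pairs $u=(a,b)$ in the compact space $\{0,1,\dots,\infty\}\times\{0,1\}$. The running cost is
$$k(x,u)=b\,(2\chi_0(x_1)-1).$$
Put $q_a=m_a/4$ for $1\le a<\infty$, and $q_0=q_\infty=0$. A transition from $x$ to $(z,y)$ has three stages.

1. Draw the label $i$ of $x$, with probabilities $\chi_i(x_1)$.
2. With probability $1-8^{-a}$, put $j=i$. With probability $8^{-a}q_a$, put $j=2a$ and raise a *true alarm*. Otherwise draw $j$ from $m$, and raise a *false alarm* if $i=a\ge1$.
3. Draw $z_1$ from $p_j$. After an alarm, put $y=a$ and draw $z_2$ from $N(0,\eta(a)^{-2})$. Otherwise draw $y$ from $\eta$ and $z_2$ from $N(0,1)$. These draws are independent.

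The second coordinate serves only to keep the density bounded.

**Lemma 4.1.** *This model satisfies the standing hypotheses of Section 2 and (L).*

**Proof.** Let $Q^1_a(i,j)$ and $Q^0_a(i,j)$ be the probabilities of obtaining $j$ in stage 2 with and without an alarm. With $\mathsf n$ the standard normal density,
$$\varphi(x,u,z,y)=\sum_{i,j}\chi_i(x_1)\,p_j(z_1)\Big[Q^0_a(i,j)\,\mathsf n(z_2)+1_{\{y=a\}}Q^1_a(i,j)\,\mathsf n(\eta(a)z_2)\Big].\tag{17}$$
This is bounded, positive, and continuous for fixed $a$. It converges uniformly to its value at $a=\infty$, so it is jointly continuous.

For $t\in\{\frac12,1\}$ let $L_t(i)=2^{(4+t)i}$ and
$$\mathcal V_t(x)=\sum_i\chi_i(x_1)L_t(i)+\log^t(1+|x_2|),\qquad h_t(x)=\sum_i\chi_i(x_1)2^{ti}+\log^t(1+|x_2|).$$
Both $m(L_t)$ and $\rho(L_t)$ are finite, and
$$RL_t(j)\le L_t(j)-2^{tj}+\rho(L_t),\qquad 8^{-a}q_aL_t(2a)\le1.$$
Since $8^{-a}\log(1/\eta(a))$ is bounded, so is $E\log(1+|z_2|)$. Hence $P_u\mathcal V_t\le\mathcal V_t-h_t+C$ for some $C$. This gives the drift inequality in (L), with $\mathcal V=\mathcal V_{1/2}$, $h=\max(1,h_{1/2}/2)$ and a large ball.

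It also gives $E[\mathcal V_t(X_n)\mid X_0]\le\mathcal V_t(X_0)+Cn$. As $\mathcal V\le\varepsilon\mathcal V_1+C_\varepsilon$ for every $\varepsilon>0$, we get $E[\mathcal V(X_n)\mid X_0]/n\to0$. These ratios are dominated by $\mathcal V(X_0)+C$, so $E\mathcal V(X_n)/n\to0$. □

Let $\pi^\dagger\in\mathcal P_0$ have density $\sum_jm_jp_j(z_1)\mathsf n(z_2)$. Its label has law $mR=m$.

**Lemma 4.2.** *If $\pi_0=\pi^\dagger$, then $\bar k(\pi_n,Z_n)\ge0$ for all $n$, under every control.*

**Proof.** The convex cone $\mathcal C=\{\xi:\xi\ge\frac23|\xi|m\}$ of measures on labels contains $m$ and is invariant under $R$. Suppose the label law $\xi$ of $\pi$ lies in $\mathcal C$. The label law of $T_{u,y}\pi$ is $\xi'R$, where $\xi'$ is a nonnegative combination of $\xi$, $m$ and, if $y=a$,
$$q_a\delta_{2a}+(1-q_a)\xi_a\,m .$$
The last measure lies in $\mathcal C$, because $(1-q_a)\xi_a\ge\frac34\cdot\frac23m_a=2q_a$. So the label law of $\pi_n$ stays in $\mathcal C$. There, $\bar k=b(2\xi_0-1)\ge b(\frac43m_0-1)\ge0$. □

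**Lemma 4.3.** *If $X_0=(0,0)$, the infimum of $E\sum_{m<n}k(X_m,Z_m)$ over all $n$ and all nonrandomized controls is $-\infty$.*

**Proof.** Fix a large finite $a$. Put $N=8^{a-3}$, $N'=16^{2a-1}$ and $p=N8^{-a}q_a=2^{-9}q_a$. Use the control $(a,0)$ for at most $N$ steps, stopping when $a$ is observed. If it is observed, use $(\infty,1)$ for the next $N'$ steps. At all remaining times before $N+N'$, use $(\infty,0)$.

Since $N(8^{-a}+\eta(a))\le\frac12$, the first phase ends with a true alarm with probability at least $p/2$. Given this, each of the next $N'$ labels equals $2a$ with probability at least $1-N'16^{-2a}=15/16$. The expected cost of each of these steps is then at most $-7/8$.

The initial label is $0$, and label $a$ can be entered only through a draw from $m$ or $\rho$. So at any time in the first phase it has probability at most
$$N(8^{-a}m_a+\rho_a)\le2^{-8}m_a=q_a/64.$$
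Therefore the first phase ends by observing $a$ without a true alarm with probability at most $p/64+N\eta(a)$. This is at most $p/32$ for large $a$, because $\eta(a)=o(8^{-a}q_a)$.

The expected total cost is thus at most $N'p(-\frac7{16}+\frac1{32})$. Finally, $N'p$ is a positive constant times $2^a$. □

**Theorem 4.1.** *In this model, which satisfies (L), the optimal cost is $\gamma=0$ for every initial law in $\mathcal P_0$, and no function $\hat V:\mathcal P_0\to\mathbb R$ satisfies the first inequality in (3). Hence Theorem 3.1 of Borkar (2003) is false as stated.*

**Proof.** The choice $b=0$ costs nothing, so the optimal cost from $\pi^\dagger$ is $0$ by Lemma 4.2. By Theorem 3.2 it is $0$ from every initial law in $\mathcal P_0$, and so is the vanishing discount limit.

Suppose that $\hat V\le\mathcal A_u\hat V$ for all $u$. By (17), the filter has at most two possible successors at each step, so no question of measurability or integrability arises. Under $u=(0,0)$ the cost is zero and the successor of every $\pi$ is $\pi^\dagger$. Thus $\hat V\le\hat V(\pi^\dagger)$ on $\mathcal P_0$. Iterating the inequality along any nonrandomized control now gives
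$$\hat V(\delta_{(0,0)})\le E\sum_{m<n}k(X_m,Z_m)+\hat V(\pi^\dagger),$$
which contradicts Lemma 4.3. □

Lemmas 4.2 and 4.3 also show that $V_\alpha(\pi^\dagger)=0$ while $V_\alpha(\delta_{(0,0)})\to-\infty$. So Lemma 3.4 of Borkar (2003) fails as well.

## 5. The continuous time problem

Consider the model of Borkar (2003, Section 4), where $b$ and $h$ now denote coefficients:
$$dX=b(X,Z)\,dt+\sigma(X)\,dB_1,\qquad dY=h(X)\,dt+dB_2 .$$
Here $B_1,B_2$ are independent Brownian motions. The drift $b$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $\sigma$ is bounded, Lipschitz and uniformly nondegenerate, and $h\in C_b^2$. Controls are relaxed and wide sense admissible. The cost is the upper limit of $t^{-1}\int_0^tEk(X_s,Z_s)\,ds$. With $\mathcal L_u$ the generator of $X$, we assume:

**(G′)** There are $c_1,C>0$ and a function $\mathcal V\in C^2$, with $\mathcal V\ge1$ and tending to infinity, such that $\mathcal L_u\mathcal V\le-c_1\mathcal V+C$ for all $u$.

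This is stronger than the hypothesis of Theorem 5.1 of Borkar (2003). Our example is not a diffusion, so we neither prove nor refute that theorem under its own hypothesis. We also state the martingale property for the filtration $\mathcal Y_t$ of observations and controls, rather than the full filtration written there.

A control is a law $\zeta$ of the path $y=(Y,Z)$ under the reference measure that makes $Y$ a Brownian motion. Let $T^t_y\mu$ be the unnormalized filter at time $t$. It is linear in $\mu$, and $EF(\pi_t)=\int F(T^t_y\pi_0)\,\zeta(dy)$ for homogeneous $F$. We use three published facts, none of which involves stability or ergodic costs.

1. Wide sense admissible controls are preserved by conditioning on the past and by concatenation. The value function with discount rate $\alpha>0$ satisfies (Borkar, 1989, Chapter V)
$$V_\alpha(\pi)=\inf_\zeta E\Big[\int_0^te^{-\alpha s}\bar k(\pi_s,Z_s)\,ds+e^{-\alpha t}V_\alpha(\pi_t)\Big].\tag{18}$$
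2. For each path $y$, the density $q_s$ of $e^{-Y_s\cdot h}T^s_y\mu$ evolves by the equation $\partial_sq=e^{-Y_s\cdot h}\mathcal L_{Z_s}^*(e^{Y_s\cdot h}q)-\frac12|h|^2q$ (Fleming and Pardoux, 1982).
3. Consider a uniformly parabolic equation in divergence form with bounded measurable coefficients. At time $t>0$, its fundamental solution is bounded above and below by functions of the form $a_1e^{-a_2|z-x|^2}$ and is Hölder continuous in $z$. The positive constants depend only on $t$, the dimension, the ellipticity and the coefficient bounds (Aronson, 1968).

**Lemma 5.1.** *Lemma 2.1 holds for $T^1_y$, with $\zeta$ in the roles of both $u$ and $\eta$ and with $\delta$ independent of $\zeta$. Part (b) holds for every $T^t_y$, $t>0$, with the same $\nu$.*

**Proof.** Since $\sigma\sigma^{\mathsf T}$ is Lipschitz, the equation in fact 2 can be written in divergence form. On $\Omega_L=\{\sup_{s\le t}|Y_s|\le L\}$ its coefficients are bounded uniformly in $y$, so fact 3 applies.

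With $t=L=1$, the lower bound gives (a), with $\nu$ Gaussian and $\beta$ a multiple of $1_{\Omega_1}$. The number $\zeta(\Omega_1)>0$ is a Wiener probability, so it does not depend on $\zeta$. Itô's formula, localization and (G′) give
$$E_x\mathcal V(X_t)\le e^{-c_1t}\mathcal V(x)+C/c_1,\tag{19}$$
whence $\nu\in\mathcal P_0$ as before.

For (b), put $T'\pi=1_{\Omega_L}1_AT^t_y\pi$, where $A$ is a ball. The discarded mass is at most $P(X_t\notin A)+P(\Omega_L^c)$. This is uniformly small for large $A$ and $L$, because $b,\sigma,h$ are bounded. The upper Gaussian bound gives $T'\pi\le K\nu$. The Hölder bound and the Arzelà–Ascoli theorem give compactness. □

**Theorem 5.1.** *Assume (G′). There are $\gamma\in\mathbb R$ and $V:\mathcal P_0\to\mathbb R$, with $|V(\pi)|\le\mathrm{const}\cdot\pi(\sqrt{\mathcal V})$, such that for all $t>0$,*
$$V(\pi)=\inf_\zeta E\Big[\int_0^t(\bar k(\pi_s,Z_s)-\gamma)\,ds+V(\pi_t)\Big].\tag{20}$$
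*The optimal cost is $\gamma$ for every initial law in $\mathcal P_0$. Under every control,*
$$\Gamma_t=V(\pi_t)+\int_0^t(\bar k(\pi_s,Z_s)-\gamma)\,ds$$
*is a $\mathcal Y_t$-submartingale. If it is a supermartingale, the control is optimal. For a stationary optimal pair in $\mathcal P_0$, it is a martingale.*

**Proof.** The function $V_\alpha$ is an infimum of functionals $\mu\mapsto\mu(J)$ with $0\le J\le1/\alpha$. So it is homogeneous, superadditive and Lipschitz. At $t=1$, (18) has the form (4), with discount factor $e^{-\alpha}$ and a linear cost lying between $0$ and $|\mu|$. Inequality (19) supplies (G).

The proofs of Lemmas 3.1–3.3 did not require the minimum to be attained or $\eta$ to be independent of the control. By Lemma 5.1 they therefore apply, and (13) holds. Choose $\alpha_n\downarrow0$ as in Theorem 3.1, with $\alpha_nV_{\alpha_n}(\nu)\to\gamma$. The proof of (15) applies to each $T^t_y$. Subtracting $V_{\alpha_n}(\nu)$ from (18) and passing to the limit gives (20).

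By conditioning, (20) makes $\Gamma$ a submartingale. By (19), $EV(\pi_t)$ is bounded. So every control costs at least $\gamma$, with equality if $\Gamma$ is a supermartingale.

To attain $\gamma$, use on $[n,n+1]$ a control that comes within $2^{-n}$ of the infimum in (20) for $\pi_n$ and $t=1$. This choice can be made measurably. Indeed, for $n\ge1$ the law $\pi_n$ lies in the separable set of absolutely continuous laws. There, by (13), both $V$ and the expectation for a fixed $\zeta$ are $\|\cdot\|$-continuous, so countably many $\zeta$ suffice. For the resulting control $E\Gamma_n\le V(\pi_0)+2$, and its cost is $\gamma$.

For a stationary optimal pair, $V(\pi_t)$ is integrable as in Theorem 3.1. Then $\Gamma$ is a submartingale with constant mean, hence a martingale. □
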